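# The Fastest Possible Convergence of Integrated Periodograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting variance of an integrated periodogram has one part caused by the variances of the periodogram ordinates and a second part, of either sign, caused by their dependence. Frequency domain bootstrap methods for nonlinear time series are designed to recover the second part. We ask how far it can cancel the first, for all spectral means at once. We show that the cancellation can be complete and determine what remains. For every real sequence, the maximal error of the empirical spectral distribution function is infinitely often at least of order $\log n/n$, and its $L^2$ error is on average at least of order $\sqrt{\log n}/n$. These are analogues of the theorems of Schmidt and Roth on irregularities of distribution. For every smooth positive spectral density, a bounded ergodic process attains both orders. Among processes that are not perfectly predictable from their past, the best root mean square rate is $(\log n)^{1+o(1)}/n$.

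## 1. Introduction

Many statistics for a time series $X_1,\dots,X_n$ with spectral density $f$ are weighted integrals of the periodogram
$$I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{-it\lambda}\Big|^2,\qquad\lambda\in[-\pi,\pi].$$
Under weak dependence these integrals converge at rate $n^{-1/2}$, uniformly over large classes of weights; see Grenander and Rosenblatt (1953) and Dahlhaus (1988). Their limiting variance has the form $\tau_1^2+\tau_2$. The first term is what independent exponential ordinates would produce, and the second collects the covariances between ordinates.

The multiplicative periodogram bootstrap reproduces only $\tau_1^2$, cf. Dahlhaus and Janas (1996). Meyer, Paparoditis and Kreiss (2018) recovered $\tau_2$ from periodograms of subsamples. Their approach was developed further by Yu, Kaiser and Nordman (2023) and by Rademacher, Kreiss and Paparoditis (2026). Meyer et al. regard $\tau_1^2$ as the dominant part and $\tau_2$ as a correction. However, $\tau_2$ can be negative. Can dependence between the ordinates cancel the dominant part for all weights simultaneously? If so, how fast can the integrated periodogram converge?

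Existing results do not answer this. Lower bounds such as those of Hasminskii and Ibragimov (1986) concern the worst case over a Gaussian family and place no restriction on an individual non-Gaussian process. In the other direction, Mauduit and Sárközy (1998) proved that the lag $h$ sample autocovariance of the Rudin–Shapiro sequence is $O(h\log n/n)$. That sequence is perfectly predictable. Björklund (2026) uses it to show that the Fourier central limit theorem, proved for purely nondeterministic sequences by Peligrad and Wu (2010), can fail at zero entropy. The closest general obstruction known to us is the bound of Price and Hofstetter (1965) on the region in which a radar ambiguity function can vanish. It concerns one time-frequency resolution at a time.

We treat the question as a problem of discrepancy theory. Roth (1954) and Schmidt (1972) showed that no sequence of points can be distributed too evenly. We prove that no signal can spread its energy too evenly over time and frequency, with the same orders $\sqrt{\log n}/n$ and $\log n/n$. The proof uses Roth's test functions and the Riesz product of Halász (1981). Their arguments rest on boxes containing no points. Here there are no points, and the relevant energy density takes both signs. We use instead that three Fourier transforms, being vectors in the plane, cannot be orthonormal. An explicit process shows that both orders are exact.

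We then turn to processes with nontrivial innovations. Any amount of unpredictability raises the exponent of the logarithm in the root mean square rate from $1/2$ to $1$. Conversely, a feedback scheme produces an ergodic, purely nondeterministic process with exponent $1$. In this case our upper and lower bounds differ by a power of $\log\log n$.

Section 2 defines the discrepancy of the periodogram. Section 3 describes the two processes, Section 4 states the results, and Section 5 returns to the bootstrap. The proofs are in the Appendix.

## 2. Spectral Means and Discrepancy

Write $M(\varphi,g)=\int_{-\pi}^\pi\varphi(\lambda)g(\lambda)\,d\lambda$ and $L_n=\sqrt n\,(M(\varphi,I_n)-M(\varphi,f))$. Let $\gamma(h)=M(\cos(h\,\cdot),f)$. We keep the second order conditions of Meyer et al. (2018) throughout.

**Assumption 1.** The function $f$ is even, continuous and strictly positive, and $\sum_h(1+|h|)|\gamma(h)|<\infty$.

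For any real numbers $X_1,\dots,X_n$, define the *discrepancy*
$$D_n(x)=n\int_0^x\big(I_n(\lambda)-f(\lambda)\big)\,d\lambda,\qquad |x|\le\pi.$$
This is an odd function. Its norms $\|D_n\|_\infty$ and $\|D_n\|_2$ are taken over $[0,\pi]$.

**Example 2.1.**

(i) By integration by parts, $\|D_n\|_\infty/\sqrt n$ is, up to absolute constants, the supremum of $|L_n|$ over all $\varphi$ whose maximum modulus and total variation are at most one.

(ii) Let $c_h(n)=\sum_{t=h+1}^nX_tX_{t-h}-n\gamma(h)$, which is $n$ times the error of the sample autocovariance. Expanding $D_n$ in a sine series gives
$$\|D_n\|_2^2=\frac1{2\pi}\sum_{h\ge1}\frac{b_h(n)^2}{h^2},\qquad b_h(n)=c_h(n)-(-1)^hc_0(n).\tag{2.1}$$
Moreover $D_n(\pi)=c_0(n)/2$. $\square$

For a strictly stationary process with finite variance, put $\mathcal F_t=\sigma(X_s:s\le t)$ and $E_t=E(\,\cdot\mid\mathcal F_t)$. The process is *nondeterministic* if $P(X_0\ne E_{-1}X_0)>0$. It is *purely nondeterministic* if $E_{-m}X_0\to0$ in $L^2$. For a nonzero process the second property implies the first.

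**Remark 2.2.** Meyer et al. also assume summable fourth order cumulants. For $\varphi=\cos(h\,\cdot)$ and $h\to\infty$, the Riemann–Lebesgue lemma then gives $\tau_2\to0$, while $\tau_1^2\to2\pi\int f^2$. Complete cancellation therefore requires leaving that class. $\square$

## 3. Two Processes with Complete Cancellation

By the Wiener–Lévy theorem applied to $\log f$, we have $2\pi f=|\Psi|^2$ with $\Psi(\lambda)=\sum_{j\ge0}\psi_je^{-ij\lambda}$, real $\psi_j$ and $\sum(1+j)|\psi_j|<\infty$. Each construction below yields a white noise $(\xi_t)$ of variance one, and we set
$$X_t=\sum_{j\ge0}\psi_j\xi_{t-j}.\tag{3.1}$$

**The chirp process**

1. Let $\alpha=\sqrt2$ and $e(y)=e^{2\pi iy}$. For independent $U,V$, uniform on $[0,1]$, put $Z_t=e(\alpha t^2/2+Ut+V)$.
2. Keep the positive frequencies and take real parts:
$$a_j=\frac1{2\pi}\int_0^\pi e^{ij\lambda}d\lambda,\qquad Y_t=\sum_{j\in\mathbb Z}a_jZ_{t-j},\qquad\xi_t=Y_t+\overline{Y_t}.\qquad\square$$

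The second construction steers the conditional covariances of the future against the errors accumulated in the past. Let $[x]_c$ denote $x$ truncated to $[-c,c]$. The parameters are a small $\eta>0$ and a large integer $m_0$. We put $\xi_t=0$ for $t<0$.

**The feedback process**

1. *Scales.* For $k\ge0$ let $\ell=\ell_k=2^k$ and $\mathcal H_k=\{h\in\mathbb Z:\ell/2<h\le\ell\}$. The $k$-blocks are the integer intervals $B_{k,i}=[2\ell i,2\ell(i+1))$, $i\ge0$. Let $w(v)=\sin(\pi(v+\frac12)/\ell)$ for $0\le v<\ell$, and $w(v)=0$ otherwise. Put $\beta(h)=\sum_sw(s+h-\ell)w(s)$. Fix a Lipschitz function $\nu$ that equals $1$ on $[\frac12,1]$ and vanishes outside $(\frac14,\frac32)$. For a real even function $u$, let $\hat u(h)=\frac1{2\pi}\int_{-\pi}^{\pi} u(\lambda)\cos(h\lambda)\,d\lambda$ and define the matrix
$$K_k[u]_{t,s}=w(t-\ell)\,w(s)\,\frac{\ell\,\nu(h/\ell)}{\beta(h)}\,\hat u(h),\qquad h=t-s,$$
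with value zero where $\nu$ vanishes. Let $K_{k,i}[u]$ be its translate along the diagonal to the block $B_{k,i}$.

2. *Limits on the controls.* Put $\eta_k=\eta(k+1)^{-2}$. For $2^m\le k<2^{m+1}$ with $m\ge m_0$, put $\epsilon_k=2^{-m/2}m^{-2}$, and divide these $k$ into *classes* according to their residue modulo $20m$. For $k<2^{m_0}$ put $\epsilon_k=0$.

3. *Controls.* For each $k$, define functions of $\lambda$ by $q_0^k=r_0^k=0$ and
$$q_{i+1}^k=q_i^k-[q_i^k]_{\eta_k}+y_i^k,\qquad r_{i+1}^k=r_i^k+\big[[q_i^k]_{k^4}-r_i^k\big]_{\epsilon_k}.$$
The slow controls, fast controls and inputs are
$$S_k=-\sum_iK_{k,i}\big[[q_i^k]_{\eta_k}\big],\qquad F_k=-\sum_iK_{k,i}[r_{i+1}^k-r_i^k],$$
$$y_i^k(\lambda)=\frac2{\ell_k}\sum_{h\in\mathcal H_k}\cos(h\lambda)\sum_{t\in B_{k,i}}\Big(\xi_t\xi_{t-h}-\sum_j(S_j+F_j)_{t,t-h}\Big).$$

4. *Covariance matrix.* For a class $\mathcal C$ put $\rho_{\mathcal C}=(\sum_{k\in\mathcal C}\epsilon_k^2)^{1/2}$ and
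$$G_k=\begin{pmatrix}\mathrm{Id}&F_k/\rho_{\mathcal C}\\-F_k^\top/\rho_{\mathcal C}&\mathrm{Id}\end{pmatrix},\qquad\begin{pmatrix}P_{\mathcal C}\\Q_{\mathcal C}\end{pmatrix}=\Big(\prod_{k\in\mathcal C}G_k\Big)\begin{pmatrix}0\\\mathrm{Id}\end{pmatrix},$$
where the smallest $k$ acts first. Let $\Gamma=(\Gamma_{t,s})_{t,s\ge0}$ be the symmetric matrix whose strictly lower triangular part is $\sum_kS_k+\sum_{\mathcal C}\rho_{\mathcal C}P_{\mathcal C}$ and whose diagonal is $\Gamma_{t,t}=1-[\sum_{0\le s<t}(\xi_s^2-1)]_\eta$.

5. *Sampling.* Let $\Gamma=AA^\top$ be the lower triangular Cholesky factorization. With independent fair signs $\varepsilon_s$, put $\xi_t=\sum_{s=0}^tA_{t,s}\varepsilon_s$.

6. *Stationary version.* Take a weak limit point of the laws of $(\xi_{t+s})_{t\in\mathbb Z}$, with $s$ uniform on $\{1,\dots,N\}$ and $N\to\infty$. Then take a typical ergodic component of this limit. $\square$

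**Remark 3.1.**

(i) Steps 3 to 5 are a recursion in time. We verify in the Appendix that column $s$ of $A$ depends only on $\varepsilon_0,\dots,\varepsilon_{s-1}$.

(ii) The accumulated error at scale $k$ is $q^k-r^k$, which will be of size $1/\epsilon_k$. Adding the $F_k$ and bounding $\Gamma$ by the triangle inequality would require $\sum\epsilon_k<\infty$. The product in Step 4 needs little more than $\sum\epsilon_k^2<\infty$, and this gives the optimal exponent. It is a matrix version of the Rudin–Shapiro type recursion of Fournier (1974). $\square$

## 4. Optimal Rates

We begin with five lemmas, the first two of which serve the lower bounds. For an integer interval $B$ let $J_B(\lambda)=\sum_{t\in B}X_te^{-it\lambda}$. With $X_t=0$ for $t\le0$, the instantaneous spectrum of Page (1952) is
$$P(t,\lambda)=\frac{|J_{[1,t]}(\lambda)|^2-|J_{[1,t-1]}(\lambda)|^2}{2\pi}=\frac1{2\pi}\sum_{h\in\mathbb Z}X_tX_{t-|h|}e^{ih\lambda}.$$
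Thus $D_n(x)=\sum_{t=1}^n\int_0^x(P-f)\,d\lambda$. For a function $G(t,\lambda)$, let $\mathcal A_{i,j}G(u,\lambda)$ be its weighted mean over $(u,u+2^i]\times(\lambda,\lambda+\pi2^{-j}]$. The weight at $(u+v,\lambda+\mu)$ is proportional to $\min(v-1,2^i-v+1)\min(\mu,\pi2^{-j}-\mu)$.

**Lemma 4.1.** *Suppose that $X_t=0$ outside $[1,4T]$ and $\sum X_t^2\le C_0T$. There are positive constants $C,c$ and integers $k_0>m\ge1$, depending only on $f$ and $C_0$, such that*

(i) $\displaystyle\sum_{u\in\mathbb Z}\int_{-\pi}^\pi|\mathcal A_{i,j}P|\,d\lambda\le C2^{(j-i)/2}T$ *for $1\le i\le j$,*

(ii) $\displaystyle\sum_{T<u\le3T}\int_{-\pi/2}^{\pi/2}|\mathcal A_{k-m,k+m}(P-f)|\,d\lambda\ge cT$ *for $k_0\le k\le\log_2T$.*

Let $\mathbb Q$ be the product of the law of the process and $d\lambda/2\pi$ on $[-\pi,\pi]$. For an integer $H$ put $\chi(h)=(1-|h-3H|/H)_+$.

**Lemma 4.2.** *Let $(X_t)$ be strictly stationary and nondeterministic with finite variance, and let $e_j=(E_0-E_{-1})X_j$. There is $c>0$ such that, for all large $H$ and all $v\ge5H$, the variable*
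$$\delta=\sum_h\chi(h)e^{ih\lambda}\sum_{j=0}^{H-1}e_j\,(X_{j-h}+E_{-v}X_{j+h})$$
*satisfies $\mathbb Q(|\delta|\ge c\sqrt H)\ge c$.*

**Lemma 4.3.** *Let $(\xi_t)$ be strictly stationary white noise with variance one and finite fourth moment. Put $s_h(n)=\max_{|B|\le n}\|\sum_{t\in B}(\xi_t\xi_{t-h}-1_{\{h=0\}})\|_{L^2}$, where $B$ ranges over intervals. Then the process (3.1) satisfies*
$$E\|D_n\|_2^2+ED_n(\pi)^2\le C(1+\Sigma_n),\qquad\Sigma_n=\sum_{h=0}^{2n}\frac{s_h(n)^2}{(1+h)^2}.$$

**Lemma 4.4.** *Let $\xi=A\varepsilon$, where the $\varepsilon_s$ are independent fair signs, $A$ is lower triangular with $\|A\|\le2$, and column $s$ of $A$ depends only on $\varepsilon_0,\dots,\varepsilon_{s-1}$. For $p\ge2$ and any deterministic, finitely supported real vector $b$ and matrix $Q$,*
$$\|b^\top\xi\|_{L^p}\le C_p|b|,\qquad\|\xi^\top Q\xi-\operatorname{tr}(QAA^\top)\|_{L^p}\le C_p\|Q\|_{\rm HS},$$
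*where $|\cdot|$ is the Euclidean norm and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm.*

**Lemma 4.5.** *Let $0<c\le1$, $d_0=0$ and $d_{i+1}=d_i-[d_i]_c+y_i$. Suppose there are random variables $N_i$ such that, for $j<i$,*
$$|y_j+\dots+y_{i-1}|\le|N_i-N_j|+\tfrac c2(i-j),\qquad\|N_i-N_j\|_{L^{10}}\le C_0\sqrt{i-j}.$$
*Then $\sup_i\|d_i\|_{L^4}\le C/c$, with $C$ depending only on $C_0$.*

The first theorem holds for every data set and involves no probability.

**Theorem 4.6.** *There are $c>0$ and $N_0$, depending only on $f$, such that for $N\ge N_0$ and all real $X_1,\dots,X_N$,*

(i) $\displaystyle\frac1N\sum_{n\le N}\|D_n\|_2^2\ge c\log N$,

(ii) $\displaystyle\max_{n\le N}\|D_n\|_\infty\ge c\log N$.

In particular, every infinite sequence has $\|D_n\|_\infty\ge c\log n$ infinitely often. No such bound holds for a single prescribed $n$, since the sample $(\sqrt n,0,\dots,0)$ has a constant periodogram. The next theorem shows that both orders are exact.

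**Theorem 4.7.** *With the chirp construction, the process (3.1) is bounded, strictly stationary and ergodic, with mean zero and spectral density $f$. For $n\ge2$,*

(i) $\|D_n\|_\infty\le C\log n$ *for every realization,*

(ii) $E\|D_n\|_2^2\le C\log n$.

The last theorem determines the cost of unpredictability. Its lower bound needs neither ergodicity nor moments beyond the second.

**Theorem 4.8.**

(i) *Every strictly stationary, nondeterministic process with mean zero and spectral density $f$ satisfies*
$$\frac{\log\log N}{(\log N)^2}\cdot\frac1N\sum_{n\le N}E\|D_n\|_2^2\longrightarrow\infty.$$

(ii) *For suitable $\eta$ and $m_0$, the feedback construction and (3.1) give a strictly stationary, ergodic, purely nondeterministic process with spectral density $f$ and finite moments of all orders. For $n\ge3$ it satisfies*
$$E\|D_n\|_2^2+ED_n(\pi)^2\le C(\log n)^2(\log\log n)^6.$$

## 5. Consequences for the Bootstrap

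Since $D_n(0)=0$ and $D_n'\ge-n\max f$, a large value of $|D_n|$ persists over an interval. This gives
$$\|D_n\|_\infty\le2|D_n(\pi)|+C(n\|D_n\|_2^2)^{1/3}.$$
For both processes, therefore, $L_n\to0$ in probability for every $\varphi$ of bounded variation. For the feedback process this happens although, by Peligrad and Wu (2010), $I_n(\lambda)/f(\lambda)$ is asymptotically standard exponential at almost every frequency.

Smoothing $I_n$ with a compactly supported kernel of bounded variation and bandwidth $n^{-1/2}$ gives a uniformly consistent estimator of $f$ for both processes. With such an estimator the variance of the multiplicative bootstrap tends to $\tau_1^2$, by the Riemann sum calculation in Proposition 4.3 of Meyer et al. (2018). That bootstrap thus gets even the rate of convergence wrong, for every spectral mean with $\tau_1^2>0$.

Subsample periodograms can detect the cancellation. Consider the chirp process and $\varphi=\cos(h\,\cdot)$. Run the convolved bootstrap of Meyer et al. with block length $b$, using the averaged subsample periodogram as spectral estimator. Its variance is $b$ times the empirical variance of the subsample Riemann sums. These differ from the subsample autocovariances by $O(1/b)$, because the process and its periodograms are bounded (see the proof of Theorem 4.7). The bootstrap variance is therefore $O((\log b)^2/b)$.

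For nondeterministic processes, the exact power of $\log\log n$ and the optimal rate in the supremum norm remain open.

## Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line. We use the following classical results.

**(T1)** (Bohr 1935, and its standard $L^1$ version.) If a trigonometric polynomial $g$ has no frequency of modulus less than $H\ge1$, then $\|g\|_p\le C\|g'\|_p/H$ on the circle, for $p=1,\infty$.

**(T2)** (Hardy and Littlewood 1914.) If $\theta$ is a quadratic irrational, then $|\sum_{t\in B}e(\theta t^2+yt)|\le C_\theta|B|^{1/2}$ for all integer intervals $B$ and all real $y$.

**(T3)** (Burkholder 1973.) A real martingale $M_0,\dots,M_n$ with $S^2=\sum_s(M_s-M_{s-1})^2$ satisfies $yP(S>y)\le3E|M_n|$ and, for $p\ge2$, $\|M_n-M_0\|_{L^p}\le C_p\|S\|_{L^p}$.

**(T4)** (Stein 1970.) For a filtration $(\mathcal G_s)$, arbitrary random variables $y_s$ and $1<p<\infty$,
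$$\Big\|\Big(\sum_s|E(y_s\mid\mathcal G_s)|^2\Big)^{1/2}\Big\|_{L^p}\le C_p\Big\|\Big(\sum_s|y_s|^2\Big)^{1/2}\Big\|_{L^p}.$$

**(T5)** (Móricz 1976.) If $p>2$ and $\|N_i-N_j\|_{L^p}\le C_0|i-j|^{1/2}$ for all $i,j$, then $\|\max_{i-T\le j\le i}|N_i-N_j|\|_{L^p}\le C_pC_0T^{1/2}$.

**Proof of Lemma 4.1 (i).** The time weight is $4^{1-i}$ times a sum of $2^{i-1}$ indicators of intervals $B=(s,s']\subset(u,u+2^i]$, whose positions relative to $u$ are fixed. For each of them,
$$2\pi\sum_{t\in B}P(t,\cdot)=|J_B|^2+2\operatorname{Re}\sum_{l\ge0}J_B\overline{J_{B_l}},\qquad B_l=(s-(l+1)2^j,\,s-l2^j].$$
The frequency average is convolution with a probability density $\kappa$ whose second derivative is a measure of total variation $C4^j$. All frequencies of $J_B\overline{J_{B_l}}$ exceed $l2^j$ in modulus. Applying (T1) twice when $l\ge1$, we get
$$\|\kappa*(J_B\overline{J_{B_l}})\|_1\le\frac C{(1+l)^2}\Big(\sum_{t\in B}X_t^2\Big)^{1/2}\Big(\sum_{t\in B_l}X_t^2\Big)^{1/2}.$$
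By the Cauchy–Schwarz inequality, the sum over $u$ and $l$ is at most $C2^{(i+j)/2}T$. The term $|J_B|^2$ contributes at most $C2^iT$. Multiplying by $4^{1-i}2^{i-1}$ proves the claim. $\square$

**Proof of Lemma 4.1 (ii).** Let $b=2^k$, and let $g_1,g_2,g_3$ be smooth, real, orthonormal functions supported in $(0,1)$. Put
$$V_p(u,\lambda)=\frac1{\sqrt{2\pi b}}\sum_tg_p\Big(\frac{t-u}b\Big)X_te^{-i(t-u)\lambda},\qquad G=\big(\operatorname{Re}V_p\overline{V_q}\big)_{p,q\le3}.$$
The matrix $G$ is the Gram matrix of three vectors in $\mathbb R^2$ and is therefore singular. Hence, in operator norm,
$$\|G(u,\lambda)-f(\lambda)\mathrm{Id}\|\ge\min f\qquad\text{for all }(u,\lambda).\tag{A.1}$$

Comparing Fourier coefficients shows that $G=\mathcal BP$, where $\mathcal BP(u,\lambda)=\sum_t\int\Phi(t-u,\lambda-\mu)P(t,\mu)\,d\mu$ and
$$\Phi_{pq}(v,\lambda)=\frac1{4\pi b}\sum_h\Big\{g_p\Big(\frac vb\Big)g_q\Big(\frac{v-|h|}b\Big)+g_q\Big(\frac vb\Big)g_p\Big(\frac{v-|h|}b\Big)\Big\}e^{ih\lambda}.$$
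This kernel vanishes unless $0<v<b$. The second differences in $h$ of the expression in braces have absolute sum $O(1/b)$, so $\|\Phi(v,\lambda)\|\le C\min(1,(b\lambda)^{-2})$ for $|\lambda|\le\pi$. Thus $\Phi$ has bounded $L^1$ norm, and the region $|\lambda|\ge\pi/4$ contributes $O(1/b)$ to it. Orthonormality and $\sum|\gamma(h)|<\infty$ give $\mathcal Bf\to f\,\mathrm{Id}$ uniformly as $k\to\infty$.

Write $\mathcal A=\mathcal A_{k-m,k+m}$. It averages translations by $(v,\mu)$ with $0\le v\le2^{-m}b$ and $0\le\mu\le\pi2^{-m}/b$. Up to a unimodular factor common to all $V_p$, such a translation replaces $g_p(y)$ by $g_p(y-v/b)e^{-ib\mu y}$, a uniform change of size $O(2^{-m})$. For any window $g$, the corresponding transform $V$ satisfies
$$\sum_u\int|V|^2d\lambda=b^{-1}\sum_v|g(v/b)|^2\sum_tX_t^2.$$
By the Cauchy–Schwarz inequality, $\mathcal AG-G$ therefore has $L^1$ norm at most $C2^{-m}T$.

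The operators $\mathcal A$ and $\mathcal B$ commute, so $\mathcal B\mathcal A(P-f)=\mathcal AG-\mathcal A\mathcal Bf$. By (A.1), the $L^1$ norm of this function over $(T,2T]\times[-\pi/4,\pi/4]$ is at least
$$\Big(\frac\pi2\min f-C2^{-m}-o(1)\Big)T\qquad\text{as }k\to\infty.$$
By the bounds on $\Phi$ and part (i), the same norm is at most $C$ times the left side of (ii), plus $C2^mT/b$. Choose first $m$ and then $k_0$ large. $\square$

**Proof of Lemma 4.2.** The polynomial $\sum_h\chi(h)e^{ih\lambda}$ is a modulated Fejér kernel. Hence finitely supported real sequences satisfy
$$\int_{-\pi}^\pi\Big|\sum_h\chi(h)e^{ih\lambda}\sum_ta_tb_{t\pm h}\Big|\frac{d\lambda}{2\pi}\le\|a\|_{\ell^2}\|b\|_{\ell^2}.\tag{A.2}$$
If the lemma fails, then $\delta/\sqrt H\to0$ in $\mathbb Q$-measure along some sequence of pairs $(H,v)$ with $H\to\infty$. Since $\sum Ee_j^2\le EX_0^2$, the series $d(\lambda)=\sum_{j\ge0}e_je^{ij\lambda}$ converges in $L^2(\mathbb Q)$. Define
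$$V=H^{-1/2}\sum_h\chi(h)e^{ih\lambda}X_{-h},\qquad V'=H^{-1/2}\sum_h\chi(h)e^{ih\lambda}E_{-v}X_h.$$
Both are bounded in $L^2(\mathbb Q)$.

By (A.2), the terms with $j\ge j_0$ contribute at most $C(\sum_{j\ge j_0}Ee_j^2)^{1/2}$ to the $L^1$ norm of $\delta/\sqrt H$. For fixed $j$, the factor multiplying $e_j$ is $e^{ij\lambda}V+e^{-ij\lambda}V'+o(1)$ in $L^2$, because $\chi$ has increments at most $1/H$. Therefore
$$dV+\bar dV'\to0\quad\text{in measure.}\tag{A.3}$$

Let $\vartheta$ be the shift on path space. Put $\zeta_0=\operatorname{sgn}e_0-E_{-1}\operatorname{sgn}e_0$, $\zeta_t=\zeta_0\circ\vartheta^t$ and
$$T=H^{-1/2}\sum_h\chi(h)e^{ih\lambda}\zeta_{-h}.$$
The $\zeta_t$ are bounded martingale differences, so $T$ is bounded in $L^4(\mathbb Q)$. Along a subsequence, $V\bar T\to\kappa$ and $V'\bar T\to\kappa'$ weakly in $L^{4/3}(\mathbb Q)$. Multiplying (A.3) by $\bar T$ and restricting to sets on which $d$ is bounded gives $d\kappa+\bar d\kappa'=0$.

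Up to errors tending to zero in $L^2$,
$$V\circ\vartheta=e^{i\lambda}V,\qquad T\circ\vartheta=e^{i\lambda}T,\qquad V'\circ\vartheta=e^{-i\lambda}V'.$$
The last relation also uses $\sum_hE((E_{1-v}-E_{-v})X_h)^2\le EX_0^2$. Hence $\kappa\circ\vartheta=\kappa$ and $\kappa'\circ\vartheta=e^{-2i\lambda}\kappa'$. The shift has only countably many eigenvalues, so $\kappa'=0$ almost everywhere, and thus $d\kappa=0$.

For almost every path with $e_0\ne0$, the function $d$ is a nonzero element of the Hardy space and so is nonzero for almost every $\lambda$. By invariance, $\kappa=0$ on $\Omega_1=\bigcup_t\{e_0\circ\vartheta^t\ne0\}$. By Poincaré recurrence, $\Omega_1$ belongs to every $\mathcal F_t$ up to null sets. Off $\Omega_1$ all $\zeta_t$ therefore vanish, and $\kappa=0$ there too. This contradicts
$$\int V\bar T\,d\mathbb Q=H^{-1}\sum_h\chi(h)^2E(X_0\zeta_0)\longrightarrow\tfrac23E|e_0|>0.\qquad\square$$

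**Proof of Lemma 4.3.** By (2.1), the left side is at most $C\sum_{h\ge0}Ec_h(n)^2/(1+h)^2$. The terms with $h\ge n$ have a bounded sum. For $h<n$,
$$\|c_h(n)\|_{L^2}\le h|\gamma(h)|+\sum_{j,l}|\psi_j\psi_l|\,s_{|h+l-j|}(n).$$
If $|a|\le n$, the inequality $1+|h+a|\le(1+h)(1+|a|)$ gives
$$\Big(\sum_{h<n}\frac{s_{|h+a|}(n)^2}{(1+h)^2}\Big)^{1/2}\le\sqrt2\,(1+|a|)\,\Sigma_n^{1/2}.$$
If $|a|>n$, the left side is at most $Cn\le C|a|$. Apply Minkowski's inequality with $a=l-j$ and use $\sum(1+j)|\psi_j|<\infty$. $\square$

**Proof of Lemma 4.4.** Let $A_s$ be column $s$ of $A$ and $\mathcal G_s=\sigma(\varepsilon_0,\dots,\varepsilon_s)$. The martingale $b^\top\xi=\sum_s\varepsilon_sb^\top A_s$ has square function $|A^\top b|\le2|b|$, so (T3) gives the first bound. Applied to the rows of $Q$, together with Minkowski's inequality, it gives $\||Q\xi|\|_{L^p}\le C_p\|Q\|_{\rm HS}$.

We may assume that $Q$ is symmetric. Since $\varepsilon_s^2=1$ and $E(\xi\mid\mathcal G_{s-1})=\sum_{r<s}\varepsilon_rA_r$,
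$$\xi^\top Q\xi-\operatorname{tr}(QAA^\top)=2\sum_s\varepsilon_s\,E(A_s^\top Q\xi\mid\mathcal G_{s-1}).$$
By (T3) and (T4), the $L^p$ norm of this martingale is at most $C_p\||A^\top Q\xi|\|_{L^p}\le C_p\|Q\|_{\rm HS}$. $\square$

**Proof of Lemma 4.5.** For $i\ge1$, let $j<i$ be the last index with $d_j\le c$. Then $d_j-[d_j]_c\le0$, so $d_i\le y_j+\dots+y_{i-1}-c(i-j-1)$. By symmetry,
$$|d_i|\le c+W,\qquad W=\max_{j\le i}\big(|N_i-N_j|-\tfrac c2(i-j)\big).$$
For $x\ge1$, (T5) gives
$$P(W>x/c)\le\sum_{l\ge0}P\Big(\max_{0\le i-j\le2^{l+1}x/c^2}|N_i-N_j|>2^{l-1}x/c\Big)\le Cx^{-5}.\qquad\square$$

**Proof of Theorem 4.6.** Let $T$ be a power of two with $N/16<T\le N/8$, and let $\mathcal E_n=\sum_{t\le n}X_t^2$. We have $\int_0^\pi nI_n=\mathcal E_n/2$ and $nI_n\le n\mathcal E_n/2\pi$. If $\mathcal E_{4T}>4N\gamma(0)$, it follows that $D_n\ge N\gamma(0)/2$ on $[\pi-1/n,\pi]$ for $N/2\le n\le N$, and both assertions hold. Otherwise set $X_t=0$ outside $[1,4T]$. This leaves $D_n$ unchanged for $n\le4T$, and Lemma 4.1 applies.

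Choose $s$ uniformly from $\{1,\dots,3T\}$ and, independently, $y$ uniformly from $(-\pi,0)$. Let $\langle\cdot\rangle$ denote the mean over $(n,x)\in(s,s+T]\times(y,y+\pi]$ and over $(s,y)$. Divide this box into rectangles of size $2^i\times\pi2^{-j}$. A *sign function of shape $(i,j)$* equals, on each rectangle, plus or minus the product of the $\pm1$-valued Haar functions of its two sides. The signs may depend on $(s,y)$.

For such a function $r$, summation and integration by parts show that the mean of $D_n(x)r(n,x)$ over the rectangle with lower corner $(u,\lambda)$ is
$$\pm\frac\pi{16}2^{i-j}\mathcal A_{i,j}(P-f)(u,\lambda).$$
The corner of a randomly chosen rectangle has density at most $C/T$. For $j\ge2$ its density is at least $c/T$ on $(T,3T]\times[-\pi/2,\pi/2]$. Lemma 4.1 (i) therefore gives
$$|\langle Dr\rangle|\le C2^{-(j-i)/2}\tag{A.4}$$
for every sign function of shape $(i,j)$ with $i\le j$. Lemma 4.1 (ii) gives, for each $k_0\le k\le\log_2T$, a sign function $r_k$ of shape $(k-m,k+m)$ with $\langle Dr_k\rangle\ge c_1>0$.

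A product of distinct $r_k$, with smallest index $k$ and largest index $k'$, is a sign function of shape $(k-m,k'+m)$ and has mean zero. In particular the $r_k$ are orthonormal. Bessel's inequality yields $\langle D^2\rangle\ge c_1^2(\log_2T-k_0)$, which proves (i).

For (ii), let $\mathcal K$ be the set of multiples of a fixed integer $q$ in $[k_0,\log_2T]$, and put $\Pi=\prod_{k\in\mathcal K}(1+r_k)$. Then $\Pi\ge0$ and $\langle\Pi\rangle=1$. There are $2^{d-1}$ products with given extreme indices $k$ and $k+qd$. By (A.4),
$$2\max_{n\le4T}\|D_n\|_\infty\ge\langle D(\Pi-1)\rangle\ge|\mathcal K|\Big(c_1-C\sum_{d\ge1}2^{d-qd/2}\Big).$$
For large $q$ the bracket is at least $c_1/2$. $\square$

**Proof of Theorem 4.7 (i).** A superscript on $J$ or $D$ indicates the underlying sequence, and $J_n=J_{[1,n]}$. All bounds are uniform in $(U,V)$.

*Preliminaries.* By (T2), $|J_B^Z|\le C|B|^{1/2}$ for all intervals $B$. This implies
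$$\Big|\int_\Lambda e^{is\lambda}J_B^Z(\lambda)\,d\lambda\Big|\le C|\Lambda|^{1/2}\tag{A.5}$$
for all $s\in\mathbb Z$ and all arcs $\Lambda$. Indeed, the indices with $2^k\le|t-s|<2^{k+1}$ contribute at most $C2^{k/2}|\Lambda|$. After integration and Abel summation, they also contribute at most $C2^{-k/2}$. Summing the smaller bound over $k$ gives (A.5).

The same estimates show that the series for $Y_t$ converges and is bounded. The shift acts by $(U,V)\mapsto(U+\alpha,V+U+\alpha/2)$, which preserves Lebesgue measure on the torus and is ergodic (Furstenberg 1961). Since $EY_t=EY_tY_s=0$ and $EY_t\overline{Y_{t-h}}=a_h$, the process $\xi$ is white noise of variance one.

*The complex sequence.* Put $F=|J_n^Z|^2-n$. Its Fejér mean of order $H$ is
$$\sigma_HF=H^{-1}\sum_u\big(|J^Z_{B_u}|^2-|B_u|\big),\qquad B_u=(u,u+H]\cap[1,n].$$
At most $2H$ nonempty windows are incomplete, and they contribute $O(H)$. The complete windows contribute a sum of $g(u)=|J^Z_{(u,u+H]}(\lambda)|^2/H-1$ over an interval $B$.

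The sequence $g$ is bounded and is a linear combination of the sequences $e(\alpha hu)$ with $0<|h|<H$. These $\alpha h$ are at distance at least $c/H$ from $\mathbb Z$. Take a smooth even bump supported within that distance of $\mathbb Z$ and equal to one at zero. Its Fourier coefficients $\omega(u)$ satisfy $\sum\omega(u)=1$, $\sum|u\,\omega(u)|\le CH$ and $\omega*g=0$. Hence
$$\Big|\sum_{u\in B}g(u)\Big|\le C\|1_B-1_B*\omega\|_{\ell^1}\le CH,$$
and so $\sup|\sigma_HF|\le CH$.

Put $v_H=2\sigma_{2H}-\sigma_H$. Then $F=v_1F+\sum_{2^k<n}(v_{2^{k+1}}-v_{2^k})F$. The $k$th summand is $O(2^k)$ and has no frequency of modulus less than $2^k$. By (T1) its integral is bounded. Therefore
$$\sup_x\Big|\int_0^x(|J_n^Z|^2-n)\,d\lambda\Big|\le C\log n.\tag{A.6}$$

*The real sequence.* In the definition of $Y$, restrict $Z$ to $[-M,M]$ with $M\ge n$. The following bounds do not depend on $M$, so we can let $M\to\infty$ afterwards. Put $\phi(\mu)=\overline{J^Z_{[-M,M]}(-\mu)}-J^Z_{[-M,M]}(\mu)$, which also satisfies (A.5). For $1\le t\le n$ we have $\xi_t-Z_t=\frac1{2\pi}\int_{-\pi}^0e^{it\mu}\phi(\mu)\,d\mu$. For $0<\lambda<\pi$ it follows that
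$$R:=J_n^\xi-J_n^Z=e^{-i\lambda}R_1-e^{-i(n+1)\lambda}R_{n+1},\qquad R_s(\lambda)=\frac1{2\pi}\int_{-\pi}^0\frac{e^{is\mu}\phi(\mu)}{1-e^{i(\mu-\lambda)}}\,d\mu.$$

Let $d=\min(\lambda,\pi-\lambda)$. Split the integral dyadically according to the circular distance from $\mu$ to $\lambda$, and integrate by parts using (A.5). This gives
$$|R_s|\le Cd^{-1/2},\qquad|R_s'|\le Cd^{-3/2}.$$
We also have $|R|\le C\sqrt n$. To see this, treat the arc within distance $1/n$ of $\lambda$ separately, using that $\sum_{t=1}^ne^{it(\mu-\lambda)}$ has maximum and variation $O(n)$ there.

Consequently $\int_0^\pi|R|^2\le C\log n$. On any interval where $d$ varies by a factor of at most two, another integration by parts with (A.5) gives $|\int J_n^Z\bar R|\le C$. The region $d\le1/n$ contributes $O(1)$. With (A.6) we obtain $\|D_n^\xi\|_\infty\le C\log n$. We have also shown that $|J_B^\xi|\le C|B|^{1/2}$, so (A.5) holds for $\xi$.

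*Filtering.* Write $J_n^X=\Psi J_n^\xi+\tilde R$. The Fourier coefficients of $\tilde R$ have absolute sum at most $C\sum j|\psi_j|$. In particular $I_n$ is bounded. By (A.5) for $\xi$, the integrals $\int_0^x\Psi J_n^\xi\overline{\tilde R}$ are bounded, as are $\int_0^x|\tilde R|^2$. Hence $D_n^X(x)=2\pi\int_0^xf\,dD_n^\xi+O(1)$. Integration by parts finishes the proof. $\square$

**Proof of Theorem 4.7 (ii).** By Lemma 4.3 it suffices to show that $\Sigma_n\le C\log n$. Let $B$ be an interval with $|B|\le n$, and note that $\xi_t\xi_{t-h}=2\operatorname{Re}(Y_t\overline{Y_{t-h}}+Y_tY_{t-h})$.

The product $Y_t\overline{Y_{t-h}}$ is a fixed function of $U+\alpha t$. Its $m$th Fourier coefficient has modulus $|\sum_ja_j\overline{a_{j+m-h}}\,e(-\alpha mj)|$. By Parseval's identity, this is the modulus of the $(m-h)$th Fourier coefficient of the indicator of an intersection of two arcs. It is therefore at most $C/(1+|m-h|)$. With $\Delta_m=\min(n,\operatorname{dist}(m\alpha,\mathbb Z)^{-1})$ we obtain
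$$\operatorname{Var}\Big(\sum_{t\in B}Y_t\overline{Y_{t-h}}\Big)\le C\sum_{m\ne0}\frac{\Delta_m^2}{(1+|m-h|)^2}.$$
The contribution to $\Sigma_n$ is at most $C\sum_{m\ge1}\Delta_m^2/m^2$, a sum of the type treated by Davenport (1956). For $2^k\le m<2^{k+1}$, the points $m\alpha$ modulo one are $c2^{-k}$-separated from each other and from zero. This range thus contributes at most $C\min(1,n2^{-k})$, and the total is $O(\log n)$.

For the other product,
$$\sum_{t\in B}Y_tY_{t-h}=e(2V)\sum_me(mU+\alpha m^2/4)\,z_m,\qquad z_m=\sum_{p+q=m}e\big(\alpha(p-q)^2/4\big)\sum_{t\in B}a_{t-p}a_{t-h-q}.$$
Write $m=2l+\iota$ with $\iota\in\{0,1\}$, and $p=l+\iota+r$, $q=l-r$. Insert the integrals defining the two coefficients $a$, and let $\sigma$ be the sum of the two integration variables. Then
$$z_{2l+\iota}=\frac1{4\pi^2}\int_0^{2\pi}\Big(\sum_{t\in B}e^{it\sigma}\Big)e^{-i(l+h)\sigma}\,\Xi_\iota(\sigma)\,d\sigma,$$
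$$\Xi_\iota(\sigma)=\sum_re\big(\alpha(r+\iota/2)^2\big)e^{ir\sigma}\int_{\Lambda_\sigma}e^{-i(2r+\iota-h)\lambda}\,d\lambda,$$
where $\Lambda_\sigma=(0,\pi)\cap(\sigma-\pi,\sigma)$ has length $\min(\sigma,2\pi-\sigma)$.

The argument for (A.5), with dyadic ranges of $|2r+\iota-h|$, shows that the last series converges and that its partial sums are at most $C|\Lambda_\sigma|^{1/2}$ in modulus. This also justifies the interchange of sum and integral. By Parseval's identity,
$$E\Big|\sum_{t\in B}Y_tY_{t-h}\Big|^2=\sum_m|z_m|^2\le C\int_0^\pi\min(n^2,\sigma^{-2})\,\sigma\,d\sigma\le C\log n,$$
uniformly in $h$. $\square$

**Proof of Theorem 4.8 (i).** Fix $K\ge1$ and put $A=\lceil K\log N/\log\log N\rceil$. Let $H$ be a power of two in $[N^{1/4},N^{1/2}]$, and let $L=AH$. For $N/4\le u\le N/2$ put $B=(u,u+L]$ and
$$F(\lambda)=\sum_h\chi(h)e^{ih\lambda}\sum_{t\in B}X_tX_{t-h}.$$
The constants below do not depend on $K$, and $N$ is large.

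For $u-4H<t\le u+L$, write $X_t=U_t+R_t+W_t$ with $U_t=X_t-E_{t-H}X_t$ and $W_t=E_{u-5H}X_t$. Then
$$ER_t^2\le\rho_H^2:=\sum_{H\le j\le(A+5)H}Ee_j^2.$$
The identity
$$X_tX_{t-h}=(U_tX_{t-h}+W_tU_{t-h})+W_tW_{t-h}+(R_tX_{t-h}+W_tR_{t-h})$$
splits $F$ into $F_1+F_2+F_3$. The term $F_2$ is $\mathcal F_{u-5H}$-measurable, and (A.2) gives $\|F_3\|_{L^1(\mathbb Q)}\le CL\rho_H$.

Expand each $U_t$ into its $H$ martingale increments. Since $\chi(h)=0$ for $h\le2H$, this writes $F_1$ as a sum of martingale differences $\delta_s$, $s>u-5H$. For $u<s\le u+L-5H$, the variable $\delta_s$ is a shifted copy of the variable in Lemma 4.2, with $v=s-u+5H$. Let $c_0$ be the constant of that lemma. The proportion of these $s$ with $|\delta_s|\ge c_0\sqrt H$ has mean at least $c_0$. It is therefore at least $c_0/2$ on a set of $\mathbb Q$-measure at least $c_0/2$. On that set, $\sum|\delta_s|^2\ge cLH$.

Let $\Lambda=\{|\lambda|\le\pi(1-c_0/4)\}$. Apply the weak type inequality in (T3) to real and imaginary parts, for each $\lambda\in\Lambda$. For any deterministic function $g$ we obtain
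$$\int_\Lambda E|F-g|\,d\lambda\ge c\sqrt{LH}-CL\rho_H.\tag{A.7}$$

For a suitable deterministic $g$, the polynomial $\sum_h\chi(h)e^{ih\lambda}(b_h(u+L)-b_h(u))$ equals
$$F-g-\big(c_0(u+L)-c_0(u)\big)\sum_h\chi(h)e^{ih(\lambda+\pi)},$$
where $c_0(\cdot)$ is the lag zero sum of Example 2.1. On $\Lambda$ the last kernel is $O(1/H)$, so the last term has $L^1$ norm $O(A)=o(\sqrt{LH})$. Suppose that $\rho_H^2\le c'/A$ for a sufficiently small constant $c'$. Then (A.7), the Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_{2H<h<4H}E\big(b_h(u+L)-b_h(u)\big)^2\ge cAH^2.$$
Averaging over $u$ yields
$$\frac1N\sum_{n\le N}\ \sum_{2H<h<4H}\frac{Eb_h(n)^2}{h^2}\ge cA.\tag{A.8}$$

Each $j$ occurs in at most $C\log A$ of the sums $\rho_H^2$. Hence
$$\sum_H\rho_H^2\le C\log A\sum_{j\ge N^{1/4}}Ee_j^2=o(\log\log N).$$
The condition $\rho_H^2\le c'/A$ thus fails for only $o(\log N)$ values of $H$. The lag ranges in (A.8) are disjoint, so (2.1) gives $N^{-1}\sum_{n\le N}E\|D_n\|_2^2\ge cK(\log N)^2/\log\log N$. Since $K$ is arbitrary, the assertion follows. $\square$

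**Proof of Theorem 4.8 (ii).**

*The recursion is well defined.* Where $\nu(h/\ell)\ne0$ we have $\beta(h)\ge c\ell$, and $\beta$ has bounded increments. The multiplier $\ell\nu(h/\ell)/\beta(h)$ is thus bounded, has $O(\ell)$ nonzero terms and has increments $O(1/\ell)$. Its kernel has bounded $L^1$ norm, as follows from the Cauchy–Schwarz inequality and Parseval's identity on $|\lambda|\le1/\ell$ and on the complement. Hence $\|K_k[u]\|\le C\sup|u|$, and
$$\|S_k\|\le C\eta_k,\qquad\|F_k\|\le C\epsilon_k.$$

Since $G_k-\mathrm{Id}$ is antisymmetric, $\|G_k\|^2\le1+C\epsilon_k^2/\rho_{\mathcal C}^2$. All partial products within a class are therefore bounded by an absolute constant. Moreover $\sum_{\mathcal C}\rho_{\mathcal C}\le\sum_{m\ge m_0}\sqrt{20m}\,m^{-2}$. For small $\eta$ and large $m_0$ we get $\|\Gamma-\mathrm{Id}\|\le\frac12$, whatever values the truncated controls take.

Let $Q_{<k}$ be the analogue of $Q_{\mathcal C}$ formed from the members of $\mathcal C$ smaller than $k$. Then
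$$\rho_{\mathcal C}P_{\mathcal C}=\sum_{k\in\mathcal C}F_kQ_{<k}.$$
The matrix $F_k$ maps the first half of each $k$-block into its second half, and $Q_{<k}$ preserves both halves. So $P_{\mathcal C}$ is strictly lower triangular. Because the blocks are nested, its column $s$ involves only the controls on blocks containing $s$. These are determined by $\xi_0,\dots,\xi_{s-1}$. The same is then true of column $s$ of $\Gamma$ and of $A$. The recursion is well defined, and Lemma 4.4 applies.

*The product acts almost like a sum.* Put $\Delta_k=F_k(Q_{<k}-\mathrm{Id})$ for $2^m\le k<2^{m+1}$, $m\ge m_0$. We claim that for every interval $B$ inside a $k$-block $B'$, and every $\lambda$,
$$\Big|\sum_{t\in B}\sum_s(\Delta_k)_{t,s}e^{-i(t-s)\lambda}\Big|\le Ck^{-5}\ell_k.\tag{A.9}$$

Work on $\ell^2(\mathbb Z)$, with the controls extended by zero, and let $\Theta$ be the forward shift. Telescoping gives $\Delta_k=\sum_{j\in\mathcal C,\,j<k}O_jF_j$. Here $O_j$ is $F_k/\rho_{\mathcal C}$ times the lower left block of $\prod_{l\in\mathcal C,\,j<l<k}G_l$, so $\|O_j\|\le C$.

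Each block of $F_l$ is a Toeplitz operator between two windows with increments $O(1/\ell_l)$. Hence $\|\Theta F_l-F_l\Theta\|\le C\epsilon_l/\ell_l$. With $a=2\ell_j$, the spacing of the class gives
$$\|\Theta^aO_j-O_j\Theta^a\|\le C2^{-20m}.$$
On the other hand, $F_j=R-\Theta^{-a}R\Theta^a$ with $R=\sum_iK_{j,i}[r_i^j]$. Since $|r_i^j|\le j^4$, we have $\|R\|\le Ck^4$.

Let $x_t=1_B(t)e^{it\lambda}$ and $z_t=1_{B'}(t)e^{it\lambda}$. Then
$$\langle O_jF_jz,x\rangle=\langle Rz,O_j^\top x\rangle-\langle R\Theta^az,\Theta^aO_j^\top x\rangle.$$
The vectors $z$ and $O_j^\top x$ have norm $O(\sqrt{\ell_k})$. On each of them, $\Theta^a$ acts as multiplication by $e^{-ia\lambda}$, up to an error of norm
$$C\big(\sqrt a+2^{-20m}\sqrt{\ell_k}\big)\le C2^{-10m}\sqrt{\ell_k}.$$
The inner product is therefore at most $Ck^42^{-10m}\ell_k$ in modulus. Summing over at most $2^m$ indices $j$ proves (A.9).

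*The accumulated errors stay small.* Write $y_i^k=\tilde y_i^k+\check y_i^k$, where
$$\tilde y_i^k(\lambda)=\frac2{\ell_k}\sum_{h\in\mathcal H_k}\cos(h\lambda)\sum_{t\in B_{k,i},\,t\ge h}(\xi_t\xi_{t-h}-\Gamma_{t,t-h}).$$
The remainder $\check y_i^k$ is the same expression with $\sum_j(\Delta_j)_{t,t-h}$ in the bracket.

The matrix $\Delta_j$ has nonzero entries only at lags in $(\ell_j/8,2\ell_j)$, so only $|j-k|\le2$ matters. Restricting a polynomial to the lags in $\mathcal H_k$ increases its supremum by a factor of at most $Ck$, the Lebesgue constant. Thus (A.9) gives $|\check y_i^k|\le Ck^{-4}$, with $C$ independent of $\eta$ and $m_0$. Also $\check y_i^k=0$ for $k<2^{m_0}-2$. Having fixed $\eta$, choose $m_0$ so large that $|\check y_i^k|\le\eta_k/2$ for all $k$ and $3\eta_k\le\epsilon_k$ for all $k\ge2^{m_0}$.

Fix $k$ and $\lambda$, and let $N_i=\sum_{l<i}\tilde y_l^k(\lambda)$. The matrix of the quadratic form $N_i-N_j$ has $O(\ell_k^2|i-j|)$ entries of size $O(1/\ell_k)$. Lemma 4.4 gives $\|N_i-N_j\|_{L^{10}}\le C|i-j|^{1/2}$. Lemma 4.5 then yields $\|q_i^k\|_{L^4}\le C(k+1)^2$.

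For $k\ge2^{m_0}$ put $\bar q_i=[q_i^k]_{k^4}$. The sequence $d_i=\bar q_i-r_i^k$ obeys the recursion of Lemma 4.5 with $c=\epsilon_k$ and inputs $\bar q_{i+1}-\bar q_i$. Moreover
$$|\bar q_i-\bar q_j|\le|N_i-N_j|+\tfrac32\eta_k|i-j|.$$
Hence $\|d_i\|_{L^2}\le C/\epsilon_k$. Since $|q_i^k-\bar q_i|\le(q_i^k)^2/k^4$, we conclude that for all $k$, $i$ and $\lambda$,
$$E(q_i^k-r_i^k)^2\le C\omega_k,\qquad\omega_k=(k+1)\log^4(k+2).\tag{A.10}$$

*Sums of lagged products.* The $h$th subdiagonal of $K_j[u]$ sums to $\ell_j\nu(h/\ell_j)\hat u(h)$. Let $h\in\mathcal H_k$ and let $T$ be a multiple of $4\ell_k$. Summing the recursions in Step 3 gives the exact identity
$$\sum_{t<T}\xi_t\xi_{t-h}=\sum_{|j-k|\le1}\ell_j\,\nu(h/\ell_j)\,\big(\hat q^{\,j}_{T/2\ell_j}(h)-\hat r^{\,j}_{T/2\ell_j}(h)\big).$$
By (A.10) and Parseval's identity,
$$\sum_{h\in\mathcal H_k}E\Big(\sum_{t\in B}\xi_t\xi_{t-h}\Big)^2\le C\ell_k^2\omega_k\tag{A.11}$$
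for every interval $B=[T,T')$ with such endpoints.

For an interval of length at most $4\ell_k$, Lemma 4.4 bounds the left side of (A.11) by
$$C\ell_k^2+C\ell_k\sum_{t\in B}\sum_sE\Gamma_{t,s}^2\le C\ell_k^2.$$
So (A.11) holds for all intervals. At lag zero, apply Lemma 4.5 with $c=\eta$ and $y_t=\xi_t^2-\Gamma_{t,t}$. It shows that the sums of $\xi_t^2-1$ over intervals of nonnegative integers are bounded in $L^2$.

*Unpredictability.* The vector $(\Gamma_{t,s})_{s\le t-p}$ is the image of $(A_{t,s})_{s\le t-p}$ under a leading principal submatrix of $A$. The singular values of that submatrix are at least $2^{-1/2}$. Therefore
$$E\big(E(\xi_t\mid\varepsilon_0,\dots,\varepsilon_{t-p})\big)^2=E\sum_{s\le t-p}A_{t,s}^2\le2E\sum_{s\le t-p}\Gamma_{t,s}^2.$$
Only the $S_k$ with $2\ell_k>p$, and the classes containing such a $k$, contribute to the last sum. Since $\sum\eta_k+\sum\rho_{\mathcal C}<\infty$, the right side is at most some $\theta_p^2$, where $\theta_p\to0$ and $\theta_p$ does not depend on $t$.

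*The stationary version.* By Lemma 4.4, all moments of $\xi_t$ are bounded uniformly in $t$. The laws in Step 6 are thus tight. Any limit point is stationary and inherits the moment bounds, (A.11) and the bound at lag zero. It also inherits the inequality $|E\xi_0g|\le\theta_p\|g\|_{L^2}$ for bounded continuous functions $g$ of finitely many $\xi_s$, $s\le-p$. Hence it is purely nondeterministic.

If the partial sums of a stationary vector sequence are bounded by $C_1$ in $L^2$, its term at time zero equals $g-g\circ\vartheta$ for some $g$ with $\|g\|_{L^2}\le C_1$. This standard fact follows by taking a weak limit point of the Cesàro means of the partial sums. Consequently
$$\xi_0\xi_{-h}-1_{\{h=0\}}=g_h-g_h\circ\vartheta,\qquad Eg_0^2\le C,\qquad\sum_{h\in\mathcal H_k}Eg_h^2\le C\ell_k^2\omega_k.$$
The random variable
$$g_0^2+\sum_{m\ge1}m^{-6}4^{-m}\sum_{k\le2^m}\ell_k^{-2}\sum_{h\in\mathcal H_k}g_h^2$$
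has finite expectation. It therefore has finite expectation under almost every ergodic component.

Almost every component also has all moments finite and satisfies the identities for $\xi_0\xi_{-h}$. It is purely nondeterministic, because invariant events belong to every $\mathcal F_{-p}$ up to null sets. Such a component is white noise of variance one, with $s_h(n)\le2\|g_h\|_{L^2}$. Hence $\Sigma_n\le C(\log n)^2(\log\log n)^6$. The causal filter (3.1) preserves ergodicity, finiteness of moments and pure nondeterminism, and Lemma 4.3 completes the proof. $\square$
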